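\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title[Berry--Esseen bounds for symmetric circulant matrices]{Berry--Esseen bounds for linear eigenvalue statistics of symmetric circulant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the rate of convergence of the centred statistic $n^{-1/2}\Tr f(SC_n)$, where $SC_n$ is a symmetric circulant matrix with standardized independent inputs, which may be discrete. The limit is a multiple of the diagonal input plus an independent Gaussian variable, assumed non-degenerate. If the inputs have a common fourth moment and bounded eighth moments, and $f$ is $C^4$ with polynomially bounded derivatives, the Kolmogorov distance to the limit is $O(n^{-1/2})$. If the inputs are i.i.d.\ with all moments finite, and $f$ has polynomially growing variation and at least one jump, the distance is $O(n^{-1/2+\eps})$ for every $\eps>0$. The second case includes eigenvalue counts. The exponent $1/2$ cannot be improved in either result.
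\end{abstract}

\maketitle

\noindent{\bf Keywords:} Symmetric circulant matrix, linear eigenvalue statistics, eigenvalue counting function, Berry--Esseen bound, Stein's method.

\section{Introduction and main results}

For a symmetric $n\times n$ matrix $A_n$ with eigenvalues $\lambda_0,\ldots,\lambda_{n-1}$ and a test function $f:\R\to\R$, the associated linear eigenvalue statistic is
$$\Tr f(A_n)=\sum_{k=0}^{n-1}f(\lambda_k).$$
Its fluctuations are well understood for sample covariance and Wigner matrices; see \cite{Jon}, \cite{BS}, \cite{LP}. For Toeplitz matrices, see \cite{Cha} and \cite{LSW}.

For matrices of circulant type, Adhikari and Saha \cite{AS1} proved convergence in total variation when the inputs are Gaussian. In \cite{AS2} they allowed symmetric subgaussian inputs that are smooth images of Gaussian variables. Their argument gives a bound of order $n^{-1/2}$ for polynomials of circulant matrices, and they indicate the symmetric case in a remark. It does not apply to discrete inputs. Maurya and Saha \cite{MS} treated polynomials of symmetric circulant matrices whose inputs are independent with bounded moments of all orders. Monomials of more general patterned matrices are studied in \cite{KMS}. The theorems of these two papers give no rate.

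Limit theorems for non-polynomial test functions are known in neighbouring models. Fa\"y and Soulier \cite{FS} obtained them for the periodogram of an i.i.d.\ sequence, and Angst and Poly \cite{AP} for random trigonometric polynomials, with a fourth moment correction like the one below. For the number of zeros of Gaussian trigonometric polynomials, a nearly optimal Wasserstein rate is proved in \cite{HSW}. In this paper we obtain the optimal exponent for symmetric circulant matrices, for smooth and for discontinuous test functions, with no smoothness assumption on the law of the inputs.

Let $X_0,X_1,\ldots$ be independent real random variables with
\begin{equation}\label{cond}
\E X_j=0,\qquad \E X_j^2=1,\qquad \E X_j^4=\kappa\qquad (j\ge0).
\end{equation}
The symmetric circulant matrix with input sequence $\{X_j/\sqrt n\}$ is
$$SC_n=\Big(n^{-1/2}X_{\min(|i-j|,\,n-|i-j|)}\Big)_{i,j=1}^n .$$
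Let $N$ be a standard normal variable independent of the inputs, let $\Phi$ be its distribution function, and write $\gamma(f)=\E f(N)$. We study
$$w_f=\frac1{\sqrt n}\big\{\Tr f(SC_n)-n\gamma(f)\big\}.$$
Put $a_1=a_1(f)=\E[Nf(N)]$, $a_2=a_2(f)=\E[(N^2-1)f(N)]$ and
\begin{gather*}
f_*(x)=f(x)-\gamma(f)-a_1x-\tfrac12a_2(x^2-1),\\
\sigma_f^2=2\gamma(f_*^2)+\tfrac12(\kappa-1)a_2^2,\qquad N_f=a_1X_0+\sigma_fN .
\end{gather*}
Note that $\gamma(f_*^2)=\gamma(f^2)-\gamma(f)^2-a_1^2-a_2^2/2$. The Kolmogorov distance is $d_K(U,V)=\sup_x|\PP(U\le x)-\PP(V\le x)|$. For $f\in C^r(\R)$ and $d\ge0$, let
$$|f|_{r,d}=\max_{0\le i\le r}\ \sup_{x}\ (1+|x|)^{-d}|f^{(i)}(x)| .$$
The first theorem concerns smooth test functions, including polynomials.

\begin{theorem}\label{thm1}
Suppose that \eqref{cond} holds and $\sup_j\E X_j^8\le\alpha<\infty$. Let $f\in C^4(\R)$ satisfy $|f|_{4,d}<\infty$ and $\sigma_f>0$. Then, for all $n$,
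$$d_K(w_f,N_f)\le\frac{C}{\sqrt n}\Big(1+\frac{|f|_{4,d}}{\sigma_f}\Big)^2,$$
where $C$ depends only on $\alpha$ and $d$.
\end{theorem}

The second theorem is our main result. It allows discontinuous test functions even when the inputs are discrete, for instance random signs.

\begin{theorem}\label{thm2}
Suppose that the $X_j$ are i.i.d., satisfy \eqref{cond} and have finite moments of all orders. Suppose that the total variation of $f$ on $[-x,x]$ is bounded by a polynomial in $x$, and that $f(x_0-)\ne f(x_0+)$ for some $x_0$. Then $\sigma_f>0$, and for every $\eps>0$ and all $n$,
$$d_K(w_f,N_f)\le Cn^{-1/2+\eps},$$
where $C$ depends only on $\eps$, $f$ and the law of $X_0$.
\end{theorem}

\begin{remark}\label{rem:opt}
Suppose that $\sigma_f>0$ and $\Tr f(SC_n)$ is integer valued. Then $w_f$ avoids an open subinterval of $[0,2]$ of length $n^{-1/2}$, while the density of $N_f$ is bounded below on $[0,2]$. Hence $d_K(w_f,N_f)\ge cn^{-1/2}$. This applies to $f(x)=x^2$ with $X_j\in\{0,\pm\sqrt2\}$, so the order in Theorem \ref{thm1} is optimal. It also applies to $f=\one_{(-\infty,x]}$ for every law of the inputs, which gives the following corollary.
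\end{remark}

\begin{corollary}
Let the inputs be as in Theorem \ref{thm2}. Fix $x\in\R$ and let $M_n(x)$ be the number of eigenvalues of $SC_n$ in $(-\infty,x]$. For every $\eps>0$ there are $c,C>0$ such that
$$cn^{-1/2}\le d_K\Big(\frac{M_n(x)-n\Phi(x)}{\sqrt n},\ \sigma(x)N-\Phi'(x)X_0\Big)\le Cn^{-1/2+\eps},$$
where $\sigma(x)^2=2\Phi(x)(1-\Phi(x))-2\Phi'(x)^2+\frac12(\kappa-3)x^2\Phi'(x)^2$.
\end{corollary}

\begin{remark}
For continuous $f$ we have $\sigma_f=0$ only if $f$ is affine, or $f$ is quadratic and $\kappa=1$. In both cases $w_f=a_1X_0$ exactly. Every other polynomial is covered by Theorem \ref{thm1}. When all moments are bounded, one may also centre by the expectation as in \cite{MS}; see Remark \ref{rem:mean}.

By Cram\'er's theorem, $N_f$ is Gaussian only if $a_1=0$ or $X_0$ is Gaussian. For example, $f(x)=x^3$ gives $3X_0+\sqrt{12}\,N$. The Gaussian limit stated in \cite[Theorem 2]{MS} therefore needs one of these two conditions. The same effect of the diagonal was observed for Toeplitz matrices in \cite{LSW}.

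We do not know whether $\eps=0$ is allowed in Theorem \ref{thm2}, and we prove no rate for continuous $f$ that are not $C^4$.
\end{remark}

Section \ref{sec2} proves Theorem \ref{thm1} by Stein's method. Section \ref{sec3} proves Theorem \ref{thm2} by characteristic functions. Its main tool is Lemma \ref{lem:arith}, which controls the joint characteristic function of almost $\sqrt n$ eigenvalues at polynomially large arguments. For a fixed number of values of a random trigonometric polynomial, estimates of this kind are due to Konyagin and Schlag \cite{KS} and to Cook and Nguyen \cite{CN}.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

We begin with notation used in both proofs. We may always assume that $n$ is large. Let $m=\lfloor(n-1)/2\rfloor$, $[m]=\{1,\ldots,m\}$ and $\cJ=\{0,\ldots,\lfloor n/2\rfloor\}$. Put $d_j=2$ for $j\in[m]$ and $d_j=1$ for $j\in\cJ\setminus[m]$. The eigenvalues of $SC_n$ are
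$$\lambda_k=\lambda_{-k}=\sum_{j\in\cJ}u_{kj}X_j,\qquad u_{kj}=\frac{d_j}{\sqrt n}\cos\frac{2\pi jk}{n},\qquad k\in\Z_n .$$
The vectors $(u_{kj}/\sqrt{d_j})_{k\in\Z_n}$, $j\in\cJ$, form an orthonormal basis of the even functions on $\Z_n$. Moreover,
\begin{equation}\label{rows}
\sum_{j\in[m]}u_{kj}^2=1+O(1/n)\quad\text{if }2k\not\equiv0 \pmod n,
\end{equation}
and for $i,j\in[m]$,
\begin{equation}\label{cols}
\sum_ku_{kj}=0,\qquad \Big|\sum_ku_{kj}^2u_{ki}\Big|\le\frac{8}{\sqrt n}\,\one\{i\equiv\pm2j \ (\mathrm{mod}\ n)\}.
\end{equation}
For $S\subset\cJ$ let $\lambda_k^S=\sum_{j\in S}u_{kj}X_j$. If $U$ is a function of the inputs, $U^{[j]}$ denotes its value when $X_j$ is set to $0$. We write $\|U\|_p=(\E|U|^p)^{1/p}$, and $U=O_{L^p}(a)$ means $\|U\|_p\le Ca$.

\begin{result}\label{res}
Let $2\le p<\infty$, and let $\E_j$ be the conditional expectations along a filtration.
\begin{enumerate}
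\item[(a)] (Rosenthal--Burkholder \cite{Bur}.) Martingale differences $\zeta_j$ satisfy
$$\Big\|\sum\zeta_j\Big\|_p\le C_p\Big\|\Big(\sum\E_{j-1}\zeta_j^2\Big)^{1/2}\Big\|_p+C_p\Big(\sum\|\zeta_j\|_p^p\Big)^{1/p}.$$
In particular, the left side is at most $2C_p(\sum\|\zeta_j\|_p^2)^{1/2}$.
\item[(b)] (E.~M.~Stein \cite{Ste}.) Arbitrary random variables $A_j\in L^p$ satisfy
$$\Big\|\Big(\sum(\E_{j-1}A_j)^2\Big)^{1/2}\Big\|_p\le C_p\Big\|\Big(\sum A_j^2\Big)^{1/2}\Big\|_p.$$
\end{enumerate}
\end{result}

We also use the usual solution of Stein's equation. If $r\ge2$ and $|h|_{r,d}<\infty$, then $g(x)=\int_0^1\E h'(sx+\sqrt{1-s^2}N)\,ds$ satisfies
\begin{equation}\label{steineq}
xg(x)-g'(x)=h(x)-\gamma(h),\qquad |g|_{r,d+1}\le C|h|_{r,d}.
\end{equation}
The derivatives of order less than $r$ are bounded from the formula, and the last one from the equation.

\begin{lemma}\label{lem:conc}
Let $p\ge2$, and let the $X_j$ be independent with mean $0$, variance $1$ and $\sup_j\|X_j\|_{2p}<\infty$. Assume that either $d=0$, or $|X_j|\le2\sqrt n$ for all $j$. Let $S\subset\cJ$, $|h_k|_{2,d}\le c_k$ and $|c|=(\sum_kc_k^2)^{1/2}$. Then $U=\sum_kh_k(\lambda_k^S)$ satisfies
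$$\|U-\E U\|_p\le C|c|,\qquad \Big\|U-\sum_k\gamma(h_k)\Big\|_p\le C|c|\Big(1+\frac{|\cJ\setminus S|}{\sqrt n}\Big).$$
Here $C$ depends only on $p$, $d$ and the moment bound.
\end{lemma}

\begin{proof}
If $|X_j|\le2\sqrt n$, then $|u_{kj}X_j|\le4$, and all moments of all $\lambda_k^S$ are bounded by Result \ref{res}(a). This controls the polynomial factors in Taylor remainders, here and in the proof of Theorem \ref{thm1}.

For $j\in S$ write $U=U^{[j]}+X_jA_j+Q_j$, where $A_j=\sum_ku_{kj}h_k'(\lambda_k^{S\setminus\{j\}})$. Put $\bar A_j=\sum_ku_{kj}h_k'(\lambda_k^S)$. Taylor's formula gives
$$\|Q_j\|_p+\|A_j-\bar A_j\|_p\le C\sum_kc_ku_{kj}^2\le C|c|/\sqrt n .$$
By Bessel's inequality, $\sum_j\bar A_j^2\le2\sum_kh_k'(\lambda_k^S)^2$. Hence $\|(\sum_jA_j^2)^{1/2}\|_p\le C|c|$.

Reveal the inputs one at a time. The martingale differences of $U$ are $X_j\E_{j-1}A_j+(\E_j-\E_{j-1})Q_j$. By Result \ref{res}(a), the second terms sum to $O_{L^p}(|c|)$. Since $X_j$ is independent of the past, the same result bounds the $L^p$ norm of the sum of the first terms by $C\|(\sum_j(\E_{j-1}A_j)^2)^{1/2}\|_p$. This is at most $C|c|$ by Result \ref{res}(b), and the first estimate follows.

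Let $g_k$ solve \eqref{steineq} for $h_k$. Expanding $\E[X_jg_k(\lambda_k^S)]$ in $X_j$ gives
$$\E h_k(\lambda_k^S)-\gamma(h_k)=\Big(\sum_{j\in S}u_{kj}^2-1\Big)\E g_k'(\lambda_k^S)+O(c_kn^{-1/2}).$$
By \eqref{rows} this is $O(c_k(n^{-1/2}+|\cJ\setminus S|/n))$, except for at most two $k$, for which it is $O(c_k)$. Summing over $k$ proves the second estimate.
\end{proof}

The next lemma is the exchangeable pair bound of Shao and Zhang \cite{SZ}, in the form given by Zhang \cite[Theorem 4.1]{Zh}. We include the proof because our threshold is random. Let $X'$ be an independent copy of $X=(X_j)$, and let $\E'$ denote expectation over $X'$.

\begin{lemma}\label{lem:stein}
Let $V=V(X)\in L^2$. For $j\in[m]$ let $V_j'$ be its value with $X_j$ replaced by $X_j'$, and put $\Delta_j=V-V_j'$. Let $D_j=D_j(X,X_j')\in L^2$ change sign when $X_j$ and $X_j'$ are exchanged. Then for $\sigma>0$ and any measurable $z=z(X_0)$,
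\begin{align*}
|\PP(V\le z)-\E\Phi(z/\sigma)|\le{}&\frac1\sigma\Big\|V-\sum_j\E'D_j\Big\|_1+\frac1{\sigma^2}\Big\|\sigma^2-\frac12\sum_j\E'[D_j\Delta_j]\Big\|_1\\
&+\frac2{\sigma^2}\Big\|\sum_j\E'[|D_j|\Delta_j]\Big\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Let $\psi$ be the bounded solution of $\psi'(x)-x\psi(x)=\one\{x\le z\}-\Phi(z)$. By \cite[Lemma 2.3]{CGS}, the functions $\psi$, $\psi'$ and $x\psi(x)$ are bounded by $1$ in modulus, and $x\psi(x)$ is increasing. Thus $\psi'=\psi_1-\psi_2$ with $\psi_1,\psi_2$ nondecreasing and bounded by $1$ in modulus.

Since $X_0$ is never exchanged, antisymmetry gives $\E[D_j\psi(V)]=\frac12\E[D_j\int_{V_j'}^V\psi']$. By monotonicity, this differs from $\frac12\E[D_j\Delta_j\psi'(V)]$ by at most
$$\frac12\sum_{i=1}^2\E\big[|D_j|\Delta_j(\psi_i(V)-\psi_i(V_j'))\big]=\sum_{i=1}^2\E\big[|D_j|\Delta_j\psi_i(V)\big].$$
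Sum over $j$ and substitute into $\E[\psi'(V)-V\psi(V)]$.
\end{proof}

We need one more standard inequality. Suppose that $\xi_j=\xi_j(X)$ has mean zero in $X_j$ for all values of the other inputs. Then $\E\xi_i\xi_j=\E(\xi_i-\xi_i^{[j]})(\xi_j-\xi_j^{[i]})$ for $i\ne j$, and so
\begin{equation}\label{div}
\Big\|\sum_j\xi_j\Big\|_2^2\le\sum_j\|\xi_j\|_2^2+\sum_{i\ne j}\|\xi_j-\xi_j^{[i]}\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
We normalize so that $|f|_{4,d}=1$.

\medskip\noindent\textbf{Step 1. Truncation.}
Let $\tilde X_j$ be $X_j\one\{|X_j|\le\sqrt n\}$, centred and scaled to variance one. The centring is $O(n^{-7/2})$ and the scaling factor is $1+O(n^{-3})$. The event $\max_{j\in\cJ}|X_j|\le\sqrt n$ has probability $1-O(n^{-3})$. On it, each input changes by $O(n^{-5/2})$, each eigenvalue by $O(n^{-2})$, and $w_f$ by $O_{L^1}(n^{-3/2})$. The density of $N_f$ is at most $1/\sigma_f$. By Markov's inequality, passing to $\tilde X$ therefore costs at most $C(1+1/\sigma_f)n^{-1/2}$. From now on we assume $|X_j|\le2\sqrt n$, $\E X_j^8\le C$ and $\E X_j^4=\kappa+O(n^{-2})$.

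Define
$$\bar Y_j(h)=\sum_ku_{kj}h(\lambda_k),\qquad Y_{j,q}(h)=\sum_ku_{kj}^q\,h(\lambda_k-u_{kj}X_j).$$
The variable $Y_{j,q}(h)$ is independent of $X_j$. Let $i\ne j$ belong to $[m]$. Lemma \ref{lem:conc} with $p=4$ gives
\begin{align}
Y_{j,q}(h)&=\gamma(h)\sum_ku_{kj}^q+O_{L^4}(n^{(1-q)/2}),\label{Y1}\\
Y_{j,q}(h)-Y_{j,q}(h)^{[i]}&=O_{L^4}\Big(n^{-q/2}+\Big|\sum_ku_{kj}^qu_{ki}\Big|\Big).\label{Y2}
\end{align}
Here $h$ is $C^2$ in \eqref{Y1} and $C^3$ in \eqref{Y2}, with polynomially bounded derivatives. For \eqref{Y2}, expand to first order in $X_i$ and apply the lemma to the coefficient of $X_i$. The remainder is $O_{L^4}(n^{-q/2})$ because $\E X_i^8\le C$.

\medskip\noindent\textbf{Step 2. Choice of $D_j$.}
Let $g$ solve \eqref{steineq} for $f_*$. Gaussian integration by parts gives $\gamma(gh')=\gamma(f_*h)$. Taking $h=x$, $x^2$ and $f_*$, and using $\gamma(h')=\gamma(xh)$, we get
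$$\gamma(g)=\gamma(g')=\gamma(f_*')=0,\qquad\gamma(gf_*')=\gamma(f_*^2).$$
Since $\sum_k\lambda_k=\sqrt nX_0$ and $\sum_k\lambda_k^2=\sum_jd_jX_j^2$,
$$V:=w_f-a_1X_0=\frac{a_2}{2\sqrt n}\sum_{j\in\cJ}d_j(X_j^2-1)+\frac1{\sqrt n}\sum_kf_*(\lambda_k).$$
We have $\sum_k\lambda_kg(\lambda_k)=\sum_{j\in\cJ}X_j\bar Y_j(g)$, and $\bar Y_j(g)=O_{L^4}(1)$ by Lemma \ref{lem:conc}. With \eqref{rows} this gives
$$\sum_kf_*(\lambda_k)=\sum_{j\in[m]}\Big(X_j\bar Y_j(g)-\sum_ku_{kj}^2g'(\lambda_k)\Big)+O_{L^1}(1).$$
By Taylor's formula, the $j$th summand is
$$X_jY_{j,1}(g)+(X_j^2-1)Y_{j,2}(g')+\big(\tfrac12X_j^3-X_j\big)Y_{j,3}(g'')+O_{L^1}(1/n).$$
By \eqref{Y1} and \eqref{cols}, the third term is $O_{L^1}(1/n)$, unless $3j=n$, in which case it is $O_{L^1}(n^{-1/2})$.

Call the second term $\xi_j$. By \eqref{Y1}, $\|\xi_j\|_2\le Cn^{-1/2}$. By \eqref{Y2} and \eqref{cols}, $\|\xi_j-\xi_j^{[i]}\|_2\le C/n$, apart from at most one $i$ for each $j$, where the bound is $Cn^{-1/2}$. Hence \eqref{div} gives $\sum_j\xi_j=O_{L^2}(1)$. If we set
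$$D_j=n^{-1/2}\big[(X_j-X_j')Y_{j,1}(g)+a_2(X_j^2-X_j'^2)\big],$$
we obtain
\begin{equation}\label{regr}
V=\sum_{j\in[m]}\E'D_j+O_{L^1}(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 3. Averaging over $X_j$.}
Put
$$\tilde\Delta_j=n^{-1/2}\big[(X_j-X_j')Y_{j,1}(f')+a_2(X_j^2-X_j'^2)\big].$$
By \eqref{Y1}, $Y_{j,2}(f'')=2a_2+O_{L^4}(n^{-1/2})$. Taylor's formula then gives $\Delta_j=\tilde\Delta_j+O_{L^2}(1/n)$. Since $D_j=O_{L^2}(n^{-1/2})$, replacing $\Delta_j$ by $\tilde\Delta_j$ changes the last two norms in Lemma \ref{lem:stein} by $O(n^{-1/2})$.

Let $\mathbf Y_j=(Y_{j,1}(g),Y_{j,1}(f'))$. Each of $\E'[D_j\tilde\Delta_j]$ and $\E'[|D_j|\tilde\Delta_j]$ has the form $n^{-1}\Psi_j(X_j,\mathbf Y_j)$, where
\begin{align*}
|\Psi_j(x,y)|&\le C(1+x^4)(1+|y|)^2,\\
|\Psi_j(x,y)-\Psi_j(x,y')|&\le C(1+x^4)(1+|y|+|y'|)\,|y-y'| .
\end{align*}
Now let $\xi_j$ be $n^{-1}\Psi_j(X_j,\mathbf Y_j)$ minus its mean in $X_j$. By \eqref{Y1} and \eqref{Y2}, $\mathbf Y_j=O_{L^4}(1)$ and $\mathbf Y_j-\mathbf Y_j^{[i]}=O_{L^4}(n^{-1/2})$. As $\mathbf Y_j$ is independent of $X_j$, it follows that $\|\xi_j\|_2\le C/n$ and $\|\xi_j-\xi_j^{[i]}\|_2\le Cn^{-3/2}$. So $\sum_j\xi_j=O_{L^2}(n^{-1/2})$ by \eqref{div}.

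We may therefore average the $j$th term over both $X_j$ and $X_j'$. The average of $|D_j|\tilde\Delta_j$ is zero by antisymmetry. Thus the last norm in Lemma \ref{lem:stein} is $O(n^{-1/2})$.

\medskip\noindent\textbf{Step 4. The variance.}
Expanding in $X_j$ and using \eqref{Y1}, we get $\bar Y_j(h)=Y_{j,1}(h)+2\gamma(h')X_j+O_{L^4}(n^{-1/2})$ for $h=g$ and $h=f'$. Also $\bar Y_j(f')=\bar Y_j(f_*')+2a_2X_j$. Hence
$$\mathbf Y_j=(\bar Y_j(g),\bar Y_j(f_*'))+O_{L^4}(n^{-1/2}).$$
Up to $O_{L^1}(n^{-1/2})$, the sum $\frac12\sum_j\E'[D_j\Delta_j]$ therefore equals
$$\frac1n\sum_{j\in[m]}\bar Y_j(g)\bar Y_j(f_*')+\frac{a_2}n\sum_{j\in[m]}\E[X_j^3]\,\bar Y_j(g+f_*')+\frac{\kappa-1}{2}a_2^2 .$$
By Parseval's identity and Lemma \ref{lem:conc}, the first term is
$$\frac2n\sum_k(gf_*')(\lambda_k)+O_{L^1}(1/n)=2\gamma(f_*^2)+O_{L^1}(n^{-1/2}).$$
The second term is $a_2n^{-1}\sum_kc_k(g+f_*')(\lambda_k)$, where $c_k=\sum_{j\in[m]}\E[X_j^3]u_{kj}$ satisfies $\sum_kc_k^2\le Cn$. It is $O_{L^1}(n^{-1/2})$ by Lemma \ref{lem:conc}.

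With $\sigma=\sigma_f$, all three norms in Lemma \ref{lem:stein} are thus $O(n^{-1/2})$. The choice $z=x-a_1X_0$, $x\in\R$, finishes the proof.
\end{proof}

\begin{remark}\label{rem:mean}
For the truncated inputs, \eqref{regr} gives $\E w_f=O(n^{-1/2})$. If the original inputs have bounded moments of all orders, then $\|w_f\|_2\le C\sqrt n$ both before and after truncation. By Step 1 and the Cauchy--Schwarz inequality, truncation then changes $\E w_f$ by $O(1/n)$. In that case $d_K(w_f-\E w_f,N_f)=O(n^{-1/2})$ as well.
\end{remark}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

In this section the hypotheses of Theorem \ref{thm2} are in force and the inputs are not truncated. We write $\ell=\log n$, and $\langle x\rangle$ for the distance from $x$ to $\Z$. A quantity is \emph{negligible} if it is $O(n^{-D})$ for every fixed $D$.

\begin{definition}
For an integer $r\ge1$, let $G_r$ be the set of $k\in[m]$ whose order $n/\gcd(k,n)$ in $\Z_n$ is at least $r\ell^3$.
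\end{definition}

At most $q$ elements of $\Z_n$ have order $q$, and $n$ has $n^{o(1)}$ divisors \cite[Theorem 315]{HW}. Therefore
\begin{equation}\label{bad}
|\cJ\setminus G_r|\le rn^{o(1)}.
\end{equation}
The following lemma says that a trigonometric polynomial with few terms cannot be close to the integers unless its coefficients in $G_r$ are small.

\begin{lemma}\label{lem:arith}
Let $n$ exceed an absolute constant, $r\le\sqrt n$, $A\subset\cJ$ and $|A|\le r$. Let $P(x)=\sum_{k\in A}b_k\cos(2\pi kx/n)$ with real coefficients $|b_k|\le n^2$. Then
$$\cE:=\sum_{x\in\Z_n}\langle P(x)\rangle^2\ \ge\ \min\Big\{\frac n2\sum_{k\in A\cap G_r}b_k^2,\ \frac n{r\ell^7}\Big\}.$$
\end{lemma}

\begin{proof}
Assume $\cE\le n/(r\ell^7)$. Write $P=z+y$, where $z$ is integer valued and $|y|=\langle P\rangle$. For a function $h$ on $\Z_n$ let $\hat h(k)=\sum_xh(x)e^{-2\pi\ii kx/n}$. We shall show that $\hat z(k)=0$ for all $k\in G_r$. Then $\hat y(\pm k)=nb_k/2$ for $k\in A\cap G_r$, and Parseval's identity gives the claim.

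Let $L=\lceil r\ell^2\rceil$ and $\tau=\ell^{-2}$, so that $L\cE/n=o(\tau^2)$. Choose $j_1,\ldots,j_L$ uniformly in $\Z_n$ and uniform signs $\epsilon_1,\ldots,\epsilon_L$, all independently. Put
$$h^\circ(x)=\sum_{i=1}^L\epsilon_ih(x+j_i).$$
Then $P^\circ=z^\circ+y^\circ$, the function $z^\circ$ is integer valued, and $\E y^\circ(x)^2=L\cE/n$.

The function $P^\circ$ is a combination of at most $2r$ fixed sines and cosines, with coefficients bounded by $n^3$. Round these coefficients to multiples of $n^{-2}$. The resulting function $Q$ satisfies $\|P^\circ-Q\|_\infty\le1/n$, and it lies in a deterministic family $\mathcal Q$ with $|\mathcal Q|\le e^{Cr\ell}$.

\medskip\noindent\textbf{Step 1. We show that $\|y\|_\infty\le\tau$.}
Suppose that $|y(x_1)|>\tau$, and let $B_Q=\{x:\langle Q(x)\rangle\ge\tau/3\}$. On $B_Q$ we have $|y^\circ|\ge\tau/4$. Hence $\E|B_Q|\le16L\cE/\tau^2=o(n)$.

On the other hand, $y^\circ(x_1-j_i)-\epsilon_iy(x_1)$ has second moment at most $L\cE/n=o(\tau^2)$. So, for each $i$, we have $x_1-j_i\in B_Q$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ we have $|B_Q|\le n/16$ and $x_1-j_i\in B_Q$ for at least $L/2$ indices $i$.

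For a fixed member of $\mathcal Q$, this event has probability at most $2^L16^{-L/2}=2^{-L}$. Since $|\mathcal Q|2^{-L}\to0$, we have a contradiction.

\medskip\noindent\textbf{Step 2. We show that $\hat z$ vanishes on $G_r$.}
By Step 1 and Bernstein's inequality, $\PP(|y^\circ(x)|>1/4)\le2e^{-c\ell^2}$ for every $x$. With probability $1-o(1)$, therefore, $z^\circ$ is obtained by rounding the values of $Q$ to the nearest integers.

Suppose that $\hat z(k)\ne0$ for some $k\in G_r$, and let $\omega=e^{2\pi\ii k/n}$. With probability $1-o(1)$, the number
$$\Sigma:=\sum_{i=1}^L\epsilon_i\omega^{j_i}=\widehat{z^\circ}(k)/\hat z(k)$$
then lies in a deterministic set of size at most $|\mathcal Q|$.

Now $\omega$ is a primitive $q$th root of unity with $r\ell^3\le q\le n$. Euler's function satisfies $\phi(q)\ge cq/\log\log q$ \cite[Theorem 328]{HW}, so $\phi(q)\ge q\ell^{-1/2}\ge2L$. The numbers $1,\omega,\ldots,\omega^{\phi(q)-1}$ are linearly independent over $\mathbb Q$. Given $j_1,\ldots,j_{i-1}$, the power $\omega^{j_i}$ is a new member of this list with probability at least $(\phi(q)-L)/q\ge\ell^{-1/2}/2$. Hence, with probability $1-o(1)$, at least $r\ell^{3/2}/4$ distinct members occur.

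Condition on such $j_1,\ldots,j_L$. Select one index $i$ for each of these members, and condition also on the signs of all other indices. Different choices of the selected signs give different values of $\Sigma$. So $\Sigma$ lies in the above set with probability at most
$$o(1)+e^{Cr\ell}\,2^{-r\ell^{3/2}/4}=o(1),$$
which is a contradiction.
\end{proof}

We shall often average over a random part of the inputs. Given $0<\rho\le1$, let $S\subset[m]$ contain each index independently with probability $\rho$. Let $X'$ be a copy of $X$, with $S,X,X'$ independent. Put
$$\cF=\sigma\big(S,\ (X_j)_{j\in\cJ\setminus S},\ X'\big),\qquad \mu_k=\lambda_k^S,$$
and write $\E_\cF$ for conditional expectation. Note that $\lambda_k-\mu_k$ is $\cF$-measurable.

For a continuous integrable function $g$ on $\R$, let $\hat g(s)=\int g(x)e^{-\ii sx}dx$. We call the support of $\hat g$ the \emph{spectrum} of $g$.

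\begin{lemma}\label{lem:four}
Let $r^2\ell^9\le\rho n$, $A\subset\cJ$ and $1\le|A|\le r$. Let $g_k$, $k\in A$, be $\cF$-measurable random functions with spectrum in $[-n^2,n^2]$ and $\|g_k\|_{L^1}\le c_k$, where the $c_k$ are deterministic. Put $I=\E|\E_\cF\prod_{k\in A}g_k(\mu_k)|$.
\begin{enumerate}
\item[(i)] If $\rho\ge1/2$ and $A\subset G_r$, then $I\le C^{|A|}\prod_{k\in A}c_k$.
\item[(ii)] If $\rho T^2\ge r\ell^2$ and $\hat g_k=0$ on $[-T,T]$ for some $k\in A\cap G_r$, then $I\le e^{-cr\ell^2}\prod_{k\in A}c_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $X_1$. For $s\in[-n^2,n^2]^A$ put $y_j=\sum_{k\in A}s_ku_{kj}$. Fourier inversion gives
$$\E_\cF\prod_{k\in A}g_k(\mu_k)=(2\pi)^{-|A|}\int\prod_{k\in A}\hat g_k(s_k)\prod_{j\in S}\varphi(y_j)\,ds .$$
With $\xi=X_1-X_1'$,
$$1-|\varphi(y)|\ge\tfrac12\E(1-\cos\xi y)\ge4\E\langle\xi y/2\pi\rangle^2 .$$
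For suitable constants, the event $c\le|\xi|\le C$ has positive probability. On it we apply Lemma \ref{lem:arith} with $b_k=\xi s_k/(\pi\sqrt n)$, so that $P(j)=\xi y_j/2\pi$ for $j\in[m]$. Since $P$ is even, $\sum_{j\in[m]}\langle P(j)\rangle^2\ge\cE/2-1/4$. Averaging over $S$, we find
$$\E\prod_{j\in S}|\varphi(y_j)|\le e^{-\rho\sum_{j\in[m]}(1-|\varphi(y_j)|)}\le3\exp\Big(-c\min\Big\{\rho\sum_{k\in A\cap G_r}s_k^2,\ r\ell^2\Big\}\Big).$$
We have $|\hat g_k|\le c_k$, and the domain of integration has volume at most $e^{3r\ell}$. Both claims follow on integrating. In (ii) only the region $|s_k|\ge T$ contributes.
\end{proof}

Fix a real even Schwartz function $K$ with $\hat K=1$ on $[-1,1]$ and spectrum in $[-2,2]$. Put $K_T(x)=TK(Tx)$. The transform of $g-g*K_T$ vanishes on $[-T,T]$. Moreover,
\begin{gather*}
\|(g*K_T)^{(i)}\|_\infty\le C_iT^i\min\{\|g\|_\infty,\ T\|g\|_{L^1}\},\\
\|g-g*K_T\|_{L^1}\le C\|g'\|_{L^1}/T.
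\end{gather*}
If $\|h\|_{L^1}\le C$ and $\hat h=0$ on $[-n^c,n^c]$, then $\gamma(h)$, $a_1(h)$ and $a_2(h)$ are negligible by Parseval's identity.

\begin{definition}
Let $0<\delta\le1$. A family of real $\cF$-measurable functions $g_k$ is \emph{$\delta$-admissible} if $\|g_k\|_\infty\le C$, $\|g_k\|_{L^1}\le C\delta$, and each spectrum lies in $[-4n,4n]$.
\end{definition}

Admissibility is preserved by $\cF$-measurable translations and by convolution with $K_T$.

\begin{lemma}\label{lem:mom}
Let $\rho\ge1/2$, $r^2\ell^9\le n/2$ and $G\subset G_r$. Let $(g_k)$ be $\delta$-admissible, let $p\le\min\{r,n\delta\}$ be even, and put $U=\sum_{k\in G}g_k(\mu_k)$.
\begin{enumerate}
\item[(i)] $\|U\|_p\le Cn\delta$.
\item[(ii)] If all $\hat g_k$ vanish on $[-T,T]$, where $T^2\ge2r\ell^2$, then $\|U\|_p\le C\sqrt{pn\delta}$.
\item[(iii)] For fixed $p$ and $\eta>0$,
$$\Big\|U-\sum_{k\in G}\gamma(g_k)\Big\|_p\le C_{p,\eta}\,n^\eta\big(\sqrt{n\delta}+n\delta(1-\rho)\big).$$
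\end{enumerate}
The constants in (i) and (ii) do not depend on $p$.
\end{lemma}

\begin{proof}
Expand $\E U^p$. At most $\binom nqq^p\le(en)^qp^{p-q}$ terms have exactly $q$ distinct indices. For $1\le i\le p$, the power $g_k^i$ has $L^1$ norm at most $C^i\delta$ and spectrum in $[-n^2,n^2]$. By Lemma \ref{lem:four}(i), each of these terms is at most $C^p\delta^q$ in modulus. Since $p\le n\delta$, the terms with $q\le q_0$ contribute at most $C^p(n\delta)^{q_0}p^{p-q_0}$. The choice $q_0=p$ proves (i).

For (ii), take $q_0=p/2$. In every remaining term some index occurs exactly once. By Lemma \ref{lem:four}(ii), those terms contribute at most $(Cn)^pe^{-cr\ell^2}\le1$.

For (iii), let $T=n^{\eta/3}$. The functions $g_k-g_k*K_T$ have negligible Gaussian means, and (ii) applies to them with $p$ in place of $r$. Next, $|g_k*K_T|_{2,0}\le C\delta n^\eta$. Apply Lemma \ref{lem:conc} to $g_k*K_T$ conditionally on $\cF$. The claim follows because $|\cJ\setminus S|=O_{L^p}(1+n(1-\rho))$.
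\end{proof}

We next place $f$ between two functions of bounded spectrum. A function with a jump is not almost everywhere equal to a polynomial, so $\sigma_f>0$.

\begin{lemma}\label{lem:sand}
There are numbers $1\le v_n=n^{o(1)}$ and real functions $F^\pm$, depending on $n$, such that with probability at least $1-1/n$,
$$w_{F^-}-Cn^{-1/2}\le w_f/v_n\le w_{F^+}+Cn^{-1/2}.$$
Each $F\in\{F^+,F^-\}$ has the following properties.
\begin{enumerate}
\item[(a)] $\|F\|_\infty+\|F'\|_{L^1}\le C$, $\|F\|_{L^1}\le n$, and the spectrum of $F$ lies in $[-2n,2n]$.
\item[(b)] $\sigma_F\ge n^{-o(1)}$ and $d_K(N_F,N_f/v_n)\le n^{-1/2}$.
\item[(c)] $\gamma\big((F(\cdot+b)-F(\cdot+b'))^2\big)\ge cv_n^{-2}|b-b'|-C/n$ whenever $|b|,|b'|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every moment of $\lambda_k$ is bounded uniformly in $k$ and $n$. So there is $R_n$ with $\ell\le R_n=n^{o(1)}$ and $\PP(\max_k|\lambda_k|>R_n)\le1/n$. Choose $1\le v_n=n^{o(1)}$ such that $f_n=f\one_{[-R_n,R_n]}/v_n$ has total variation at most $1$. Its variation function defines a measure $\nu$ of mass at most $1$, with $|f_n(x)-f_n(y)|\le\nu([x,y])$ for $x\le y$.

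Let $H$ be a constant multiple of the convolution of $(1+x^2)^{-1}$ with the Fej\'er kernel of spectrum $[-1,1]$. Choose the constant so large that $H(x)\ge\int_{|v|\ge|x|}|K(v)|\,dv$ for all $x$. Then $H$ is bounded, $H$ and $H'$ are integrable, and for every $x$,
$$|f_n(x)-f_n*K_n(x)|\le H_n(x):=\int H(n(x-y))\,\nu(dy).$$
Set $F^\pm=f_n*K_n\pm H_n$. Then $F^-\le f_n\le F^+$, $\|F^\pm-f_n\|_{L^1}\le C/n$, and (a) holds.

Gaussian integrals over $|x|>R_n$ of functions of polynomial growth are negligible. Hence $\gamma(F)$, $a_1(F)$ and $\sigma_F^2$ differ by $O(1/n)$ from the corresponding quantities for $f/v_n$. This gives the first assertion and (b).

Finally, let $b,b'$ be small. For $x$ strictly between $x_0-b$ and $x_0-b'$, the points $x+b$ and $x+b'$ are close to $x_0$ and lie on opposite sides of it. So $|f_n(x+b)-f_n(x+b')|\ge c/v_n$ there. Replacing $f_n$ by $F$ changes the Gaussian integral in (c) by $O(1/n)$, and (c) follows.
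\end{proof}

From now on $F$ is one of $F^\pm$, and $0<\eps<1/300$ is fixed. We estimate $\E e^{\ii tw_F}$ in two ranges of $t$. In the first we remove the high frequencies of $F$ through a differential equation, in the manner of Tikhomirov \cite{Tik}, and then apply Theorem \ref{thm1}.

\begin{lemma}\label{lem:small}
For $|t|\le n^\eps$ we have $|\E e^{\ii tw_F}-\E e^{\ii tN_F}|\le Cn^{-1/2+125\eps}$.
\end{lemma}

\begin{proof}
Let $t\ge0$, $r=\lceil\ell\rceil$, $G=G_r$, $T_0=n^{4\eps}$ and $T=n^{15\eps}$. Put
$$F_0=F*K_{T_0},\qquad F_1=F*K_T,\qquad g=F-F_1,\qquad R=\frac2{\sqrt n}\sum_{k\in G}g(\lambda_k).$$
By \eqref{bad}, $w_F=w_{F_1}+R+O(n^{-1/2+\eps})$. Both $g$ and $F_1-F_0$ are $T_0^{-1}$-admissible, and their transforms vanish on $[-T_0,T_0]$. Apply Lemma \ref{lem:mom}(ii) with $\rho=1$ to their translates by $\lambda_k-\mu_k$. Together with \eqref{bad}, this gives, for fixed $p$,
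\begin{equation}\label{high}
\|R\|_p+\|w_{F_1}-w_{F_0}\|_p\le C_pn^{-2\eps}.
\end{equation}
For $0\le u\le t$ and $k\in G$, let
$$\Theta=tw_{F_1}+uR,\qquad\Theta_k=\frac2{\sqrt n}(tF_1+ug)(\lambda_k).$$
Thus $\Theta_k$ collects the terms of $\Theta$ with index $\pm k$.

\medskip\noindent\textbf{Step 1.} We show that $\E[g(\lambda_k)e^{\ii(\Theta-\Theta_k)}]$ is negligible, uniformly in $k$, $u$ and $t$.

Take $\rho=n^{-28\eps}$. For $j\in[m]$, Taylor's formula, \eqref{cols} and Lemma \ref{lem:conc} give
$$w_{F_0}-w_{F_0}^{[j]}=n^{-1/2}\big(X_jY_{j,1}(F_0')+O(T_0^2X_j^2)\big)=O_{L^p}(n^{-1/2}T_0^3).$$
Fix $S$, reveal the inputs in $S$ one at a time, and use Result \ref{res}(a). After averaging over $S$ we get
$$\|w_{F_0}-\E_\cF w_{F_0}\|_p\le C_p\sqrt\rho\,T_0^3=C_pn^{-2\eps}.$$
By this and \eqref{high}, the variable $\Xi=\Theta-\Theta_k-t\E_\cF w_{F_0}$ is $O_{L^p}(n^{-\eps})$ for each fixed $p$. Replacing $e^{\ii\Xi}$ by its Taylor polynomial of degree $p-1$ therefore costs $O(n^{-p\eps})$ in $L^1$.

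Now $\Xi$ is the sum of an $\cF$-measurable variable of size $O(n)$ and of functions of single eigenvalues $\lambda_l$, $l\in\cJ\setminus\{k\}$. After expansion we have polynomially many products, with polynomially bounded $\cF$-measurable coefficients. In each product the index $k$ occurs only in the factor $g(\lambda_k)$. Since $\rho T^2=n^{2\eps}$, Lemma \ref{lem:four}(ii) shows that their total expectation is negligible. As $p$ is arbitrary, the claim follows.

\medskip\noindent\textbf{Step 2.} Let $\chi(u)=\E e^{\ii\Theta}$. We have $e^{\ii\Theta}-e^{\ii(\Theta-\Theta_k)}=\ii\Theta_ke^{\ii\Theta}+O(t^2/n)$. So Step 1 gives
$$\chi'(u)=\ii\E[Re^{\ii\Theta}]=-\frac4n\sum_{k\in G}\E\big[(tgF_1+ug^2)(\lambda_k)\,e^{\ii\Theta}\big]+O(n^{-1/2+2\eps}).$$
Apply Lemma \ref{lem:mom}(iii), with $\rho=1$, to the translates of $gF_1$ and $g^2$. The translations $\lambda_k-\mu_k$ are now $O_{L^1}(n^{-1/2})$, so they change the Gaussian mean of a bounded function by $O_{L^1}(n^{-1/2})$. Using also \eqref{bad}, we obtain
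$$\chi'(u)=-2\big(t\gamma(gF_1)+u\gamma(g^2)\big)\chi(u)+O(n^{-1/2+2\eps}).$$
Since $|\gamma(gF_1)|+\gamma(g^2)\le C/T$ and $t^2\le T$, the integrating factor and its inverse are bounded. Integration over $[0,t]$ yields
$$\chi(t)=e^{-t^2(\gamma(F^2)-\gamma(F_1^2))}\,\E e^{\ii tw_{F_1}}+O(n^{-1/2+3\eps}).$$
Also $\E e^{\ii tw_F}=\chi(t)+O(n^{-1/2+2\eps})$.

The numbers $\gamma(g)$, $a_1(g)$ and $a_2(g)$ are negligible. Up to negligible errors, therefore, $\sigma_F^2-\sigma_{F_1}^2=2(\gamma(F^2)-\gamma(F_1^2))=O(1/T)$ and
$$\E e^{\ii tN_F}=e^{-t^2(\gamma(F^2)-\gamma(F_1^2))}\,\E e^{\ii tN_{F_1}}.$$
We have $|F_1|_{4,0}\le CT^4$ and $\sigma_{F_1}\ge n^{-o(1)}$. So Theorem \ref{thm1} gives $d_K(w_{F_1},N_{F_1})\le Cn^{-1/2+121\eps}$. The probability that $|N_{F_1}|>n^\eps$ is negligible. Integration by parts on $[-n^\eps,n^\eps]$ now gives
$$|\E e^{\ii tw_{F_1}}-\E e^{\ii tN_{F_1}}|\le Cn^{-1/2+123\eps},$$
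and the lemma follows.
\end{proof}

The jump of $f$ is used in the second range. The argument starts with the standard symmetrization of a characteristic function; compare \cite{Got}.

\begin{lemma}\label{lem:large}
$\E e^{\ii tw_F}$ is negligible, uniformly for $n^\eps\le|t|\le n^{1/2-\eps}$.
\end{lemma}

\begin{proof}
Let $t>0$ and $\eta=\eps/200$. Put
$$\theta=\frac{2t}{\sqrt n},\qquad\delta=n^{10\eta}\max\{t^{-2},n^{-1/2}\},\qquad\rho=1-\delta^2n^{-2\eta}.$$
The remaining parameters depend on the size of $t$.

\smallskip\noindent\textbf{Case I ($t\le n^{1/4}$):} $p=2\lceil n^{20\eta}\rceil$ and $T=n^{20\eta}$.

\noindent\textbf{Case II ($t>n^{1/4}$):} $p=2\lceil n^{1/2-\eps/2}\rceil$ and $T=n^{1/4}$.

\smallskip\noindent Let $r=2p$ and $G=G_r$. In both cases $r^2\ell^9\le n/2$, $T^2\ge2r\ell^2$ and $p\le n\delta$, as required in Lemmas \ref{lem:four} and \ref{lem:mom}. Furthermore,
\begin{equation}\label{par}
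\theta\le2n^{-\eps},\qquad1-\rho\le\delta T\le n^{-\eps},\qquad\theta^2n\delta\ge n^{10\eta}.
\end{equation}

\medskip\noindent\textbf{Step 1. Symmetrization.}
Let $b_k=\sum_{j\in\cJ\setminus S}u_{kj}X_j$, and define $b_k'$ in the same way from $X'$. Let $\Omega\in\cF$ be the event that
$$\max_k(|b_k|+|b_k'|)\le\delta\qquad\text{and}\qquad\sum_{k\in\Z_n}(b_k-b_k')^2\ge n(1-\rho).$$
The last sum equals $\sum_{j\in\cJ\setminus S}d_j(X_j-X_j')^2$ and has mean at least $4m(1-\rho)$. Note that $n(1-\rho)\ge n^{18\eta}$. For each fixed $q$, Result \ref{res}(a) shows that the sum differs from its mean by $O_{L^q}(\sqrt{n(1-\rho)})$. It also shows that $b_k$ and $b_k'$ are $O_{L^q}(\delta n^{-\eta})$. Hence $\PP(\Omega^c)$ is negligible.

For $k\in\cJ$ put
$$h_k=\frac{d_k}2\,\one_\Omega\,\big(F(\cdot+b_k)-F(\cdot+b_k')\big),\qquad Z=\theta\sum_{k\in\cJ}h_k(\mu_k).$$
Given $S$ and $(X_j)_{j\in S}$, the vectors $(\mu_k+b_k)$ and $(\mu_k+b_k')$ are independent and identically distributed. So the Cauchy--Schwarz inequality gives
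\begin{equation}\label{symm}
|\E e^{\ii tw_F}|^2\le\E\big[\one_\Omega|\E_\cF e^{\ii Z}|\big]+\PP(\Omega^c).
\end{equation}
By Lemma \ref{lem:sand}(a), the $h_k$ are $\delta$-admissible with spectrum in $[-2n,2n]$. The same holds for
$$h_k^\flat=h_k*K_T\qquad\text{and}\qquad g_k=h_k-h_k^\flat.$$

Let $\beta_k=\gamma(h_k^2)$, so that $0\le\beta_k\le C\delta$. By \eqref{bad}, at most $\sqrt n$ elements of $\Z_n$ lie outside $\pm G$. On $\Omega$ we thus have $\sum_{k\in G}(b_k-b_k')^2\ge n(1-\rho)/3$, and hence $\sum_{k\in G}|b_k-b_k'|\ge n^{1-2\eta}\delta/3$. Lemma \ref{lem:sand}(c) gives
\begin{equation}\label{energy}
\sum_{k\in G}\beta_k\ge n^{1-3\eta}\delta\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent\textbf{Step 2. Orthogonality.}
Put $y_k=g_k(\mu_k)e^{-\ii\theta h_k(\mu_k)}$ and fix an even integer $J$. We claim that
\begin{equation}\label{orth}
\E\Big|\E_\cF\Big[e^{\ii Z}\prod_{k\in B}y_k\Big]\Big|\ \text{ is negligible, uniformly over }B\subset G,\ 1\le|B|\le J .
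\end{equation}
The expression in square brackets equals $e^{\ii Z_B}\prod_{k\in B}g_k(\mu_k)$, where $Z_B=\theta\sum_{k\in\cJ\setminus B}h_k(\mu_k)$. We first write $Z_B=Z_0+Z_1+Z_2$, where $Z_0$ is $\cF$-measurable and
$$\|Z_1\|_q\le C_qn^{-\eta}\ \text{ for each fixed }q,\qquad\|Z_2\|_p=o(p).$$
In the bounds for $Z_2$ below, the indices outside $G$ contribute at most $\theta rn^{o(1)}=o(p)$, by \eqref{bad}.

In Case I, let $Z_2=\theta\sum_{k\in\cJ\setminus B}g_k(\mu_k)$, let $Z_0=\E_\cF(Z_B-Z_2)$, and let $Z_1$ be the remainder. Since $|h_k^\flat|_{2,0}\le C\delta T^3$, the first estimate of Lemma \ref{lem:conc} gives
$$\|Z_1\|_q\le C_qt\delta T^3=C_qn^{70\eta}/t\le C_qn^{-\eta}.$$
Lemma \ref{lem:mom}(ii) gives $\|Z_2\|_p\le C\sqrt p\,n^{5\eta}+o(p)=o(p)$.

In Case II, let $Z_0=Z_1=0$. Lemma \ref{lem:mom}(i) gives
$$\|Z_2\|_p\le C\theta n\delta+o(p)\le Cn^{1/2-\eps+10\eta}+o(p)=o(p).$$

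Now replace $e^{\ii Z_1}$ and $e^{\ii Z_2}$ by their Taylor polynomials of degrees $q-1$ and $p/2-1$. The $L^2$ errors are at most $C_qn^{-q\eta}$ and $\|Z_2\|_p^{p/2}/(p/2)!\le2^{-p}$. So the product changes by $O_{L^1}(n^{-q\eta})$.

Expanding the polynomials gives at most $e^{Cr\ell}$ products, with $\cF$-measurable coefficients bounded by $e^{Cr\ell}$. Each product involves at most $J+q+p/2\le r$ indices, and an index $k\in B$ occurs only in the factor $g_k(\mu_k)$. By Lemma \ref{lem:four}(ii), their total contribution is at most $e^{Cr\ell-cr\ell^2}$. Since $q$ is arbitrary, \eqref{orth} follows.

\medskip\noindent\textbf{Step 3. Conclusion.}
Let $e_J$ be the $J$th elementary symmetric polynomial in variables indexed by $G$, and let $z_k=y_k+\ii\theta\beta_k$. Expand $e_J(z)$ as a polynomial in the $y_k$. Its coefficients are $\cF$-measurable and polynomially bounded. By \eqref{orth},
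\begin{equation}\label{key}
\E_\cF\big[e_J(z)e^{\ii Z}\big]=(\ii\theta)^Je_J(\beta)\,\E_\cF e^{\ii Z}
\end{equation}
up to an error that is negligible in $L^1$.

Put $\Lambda=\theta n\delta$. By \eqref{par}, $1\le\sqrt{n\delta}\le\Lambda n^{-5\eta}$. By \eqref{energy}, on $\Omega$ we have
\begin{equation}\label{lower}
\theta^Je_J(\beta)\ge\frac{\theta^J}{J!}\Big(\sum_{k\in G}\beta_k-CJ\delta\Big)^J\ge c_J(\Lambda n^{-3\eta})^J .
\end{equation}
On the other hand, Newton's identities give
$$|e_J(z)|\le C_J\Big(\Big|\sum_{k\in G}z_k\Big|+\Big(\sum_{k\in G}|z_k|^2\Big)^{1/2}\Big)^J .$$
With all functions evaluated at $\mu_k$,
$$z_k=g_k+\ii\theta h_k^\flat h_k-\ii\theta(h_k^2-\beta_k)+O(\theta^2h_k^2).$$
The families $h_k^\flat h_k/(\delta T)$, $h_k^2$ and $g_k^2$ are $\delta$-admissible. Apply parts (ii), (i), (iii) and (i) of Lemma \ref{lem:mom} to the four terms, in that order. By \eqref{par},
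$$\Big\|\sum_{k\in G}z_k\Big\|_J\le C_J\Big(\sqrt{n\delta}+\Lambda\delta T+n^\eta\big(\theta\sqrt{n\delta}+\Lambda(1-\rho)\big)+\theta\Lambda\Big)\le C_J\Lambda n^{-5\eta}.$$
Also $|z_k|^2\le2g_k(\mu_k)^2+C\delta^2$, so $\sum_{k\in G}|z_k|^2=O_{L^J}(n\delta)$ by Lemma \ref{lem:mom}(i). Therefore $\E|e_J(z)|\le C_J(\Lambda n^{-5\eta})^J$.

Combining this with \eqref{key} and \eqref{lower}, we get
$$\E\big[\one_\Omega|\E_\cF e^{\ii Z}|\big]\le C_Jn^{-2\eta J}.$$
As $J$ is arbitrary, \eqref{symm} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The density of $N_F$ is at most $1/\sigma_F$. Esseen's smoothing inequality \cite[Section XVI.3]{Fel}, with $M=n^{1/2-\eps}$, gives
$$d_K(w_F,N_F)\le C\int_0^M\big|\E e^{\ii tw_F}-\E e^{\ii tN_F}\big|\,\frac{dt}t+\frac C{\sigma_FM}.$$
Since $|w_F|\le C\sqrt n$ and $\E|N_F|\le C$, the range $t\le1/n$ contributes $O(n^{-1/2})$. By Lemma \ref{lem:small}, the range $1/n\le t\le n^\eps$ contributes $O(\ell\,n^{-1/2+125\eps})$. The remaining range is negligible, by Lemma \ref{lem:large} and the bound $|\E e^{\ii tN_F}|\le e^{-\sigma_F^2t^2/2}$. Thus $d_K(w_F,N_F)\le Cn^{-1/2+126\eps}$ for both choices of $F$.

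The density of $N_f/v_n$ is at most $v_n/\sigma_f$. By Lemma \ref{lem:sand},
\begin{align*}
d_K(w_f,N_f)&=d_K(w_f/v_n,N_f/v_n)\\
&\le\max_{F\in\{F^+,F^-\}}d_K(w_F,N_F)+Cv_nn^{-1/2}\le Cn^{-1/2+126\eps}.
\end{align*}
Since $\eps$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\end{document}
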